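# Instance-Optimal Regret Bounds for Gaussian Process Bandits with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process bandits in the frequentist setting, where a learner maximizes a fixed function of bounded kernel norm from noisy evaluations. The worst-case regret is now understood for general kernels. We characterize the regret achievable on each individual function, for every kernel and every horizon, through an experimental design problem in which the suboptimality gap is both the price of a query and the accuracy required. A single anytime algorithm attains and certifies this value, up to logarithmic factors and a constant factor in the norm bound. No algorithm that certifies its regret does better on any function, even if it is tailored to that function. For Matérn kernels the value reduces to covering numbers of near-optimal sets. We also show that GP-UCB with self-normalized confidence widths has a transition at smoothness $d/2$. Above it, GP-UCB has $\tilde O(\sqrt T)$ regret whenever the optimal value is $\tilde O(\sqrt T)$. Below it, the regret is linear on every nonconstant function.

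## 1 Introduction

We study Gaussian process (GP) bandits with a fixed objective from a reproducing kernel Hilbert space (RKHS). The standard measure of difficulty is the maximum information gain $\gamma_T$ [18]. Up to logarithmic factors, the minimax regret is $\sqrt{T\gamma_T}$ for general kernels [3, 15, 20].

Most functions one would like to optimize are easier than the worst case. Iwazaki [8] showed this in the Bayesian setting: the queries of GP-UCB concentrate near the maximizer, their realized information gain is far below $\gamma_T$, and the regret is $\tilde O(\sqrt T)$ for smooth Matérn kernels. That paper expects a similar bound for fixed RKHS functions satisfying a growth condition. Behind this expectation is a broader question. What replaces $\sqrt{T\gamma_T}$ for a given function, and can one algorithm attain it for all functions? We answer this question for arbitrary kernels, and then return to GP-UCB.

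**Contribution.** Our results are the following.

- We define an instance complexity $\mathcal C_T(f)$. One algorithm attains it up to logarithmic factors for every kernel, function and horizon, with no instance-dependent additive term (Theorem 1).
- We prove a corresponding lower bound at every single function for algorithms that report a valid bound on their own regret. For arbitrary algorithms, a lower bound holds at a function that the algorithm cannot distinguish from $f$ (Theorem 2).
- We evaluate $\mathcal C_T(f)$ for Matérn kernels of all smoothness and dimension (Theorem 5). For GP-UCB with widths proportional to the self-normalized bound, the expectation in [8] holds when $\nu>d/2$ and the growth exponent is at most $\nu$. It fails for every nonconstant function when $\nu<d/2$ (Theorem 6).

### 1.1 Related Work

Worst-case lower bounds were proved for specific kernels by Scarlett et al. [16] and for general kernels by Ma and Scarlett [15]. The localization argument of [8] has been extended to Thompson sampling [19] and to expected regret [25]. Those extensions are Bayesian and concern squared exponential and Matérn kernels.

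The closest work on our problem is that of Shekhar and Javidi [17], who give instance-dependent bounds for Matérn kernels in terms of packing numbers. Their upper bound uses only the Hölder exponent $\min\{1,\nu\}$ and does not match their lower bound in general. Covering numbers of near-optimal sets go back to the zooming analysis of Lipschitz bandits [11].

For finite linear bandits, the optimal instance-dependent regret is known as $T\to\infty$ [7, 10, 12]. To our knowledge, the finite-time versions [10, 14, 21] carry additional terms that depend on the dimension or the instance, and these terms can dominate in a kernel problem. Our algorithm is assembled from known parts: the gap-weighted designs of [14, 22] and the robust inverse-propensity estimation of [3]. The new ingredients are Lemma 4, which removes the additional terms, and the finite-time lower bounds. Our complexity is similar in spirit to the constrained decision-estimation coefficient [6], evaluated at the true function instead of the worst reference model. Certificates have been studied in reinforcement learning [5] and Lipschitz optimization [2].

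For GP-UCB, the classical frequentist bound is $\tilde O(\gamma_T\sqrt T)$ [1, 4]. Whitehouse et al. [24] obtain sublinear Matérn regret by enlarging the regularizer. Wang and Zhang [23] show that polynomially growing optimism prevents minimax optimality.

## 2 Preliminaries

Let $\mathcal X$ be a compact metric space, possibly finite. Let $k$ be a continuous positive semidefinite kernel with $k(x,x)\le1$, RKHS $\mathcal H_k$ and features $\phi_x=k(x,\cdot)$. Write $N(\eta)$ for the smallest size of an $\eta$-net of $\mathcal X$ in the distance $\|\phi_x-\phi_{x'}\|_k$. At step $t$ the learner queries $x_t$ and observes $y_t=f(x_t)+\xi_t$.

**Assumption 1.** For a known $B>0$, the objective belongs to $\mathcal F(B)=\{c+h: c\in\mathbb R,\ \|h\|_k\le B\}$.

**Assumption 2.** The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with known $\sigma>0$.

The class $\mathcal F(B)$ is the usual RKHS ball with an unknown offset, as in ordinary kriging. Section 5 explains the role of the offset.

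**Learner's goal.** Let $x^*$ be a maximizer of $f$ and $\Delta_f(x)=f(x^*)-f(x)$. The regret is $R_T(f)=\sum_{t\le T}\Delta_f(x_t)$. We write $\mathbb P_g$ and $\mathbb E_g$ when the objective is $g$.

A *certificate* is a number $\overline R_T$ computed from the learner's history. It is *$\delta$-valid* on a class if $\mathbb P_g(R_T(g)\le\overline R_T)\ge1-\delta$ for every $g$ in the class. Confidence-bound analyses produce certificates: for GP-UCB, one sums the confidence widths at the queries.

**Designs and widths.** A *design* is a finite Borel measure $n$ on $\mathcal X$, with total mass $|n|$. Define
$$
\mathcal V_n(h)=\min_{c\in\mathbb R}\int(h-c)^2\,dn=\langle h,\Sigma_nh\rangle,
$$
$$
w_{n,b}(x,x')=\sup\big\{h(x)-h(x'):\ b^{-2}\|h\|_k^2+\sigma^{-2}\mathcal V_n(h)\le1\big\}. \tag{1}
$$
This is the posterior standard deviation of $f(x)-f(x')$ under a GP with kernel $b^2k$ and unknown mean. It is a pseudometric, it is at most $b\|\phi_x-\phi_{x'}\|_k$, and
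$$
w_{a^2n,\,b/a}=w_{n,b}/a\qquad(a>0). \tag{2}
$$

**Definition 1 (Instance complexity).** Let $q$ be a bounded Borel function with $\inf q>0$. A design $n$ is *$(b,q)$-feasible* if
$$
w_{n,b}(x,x')\le q(x)+q(x')\qquad\text{for all }x,x'\in\mathcal X .
$$
Let $G_b(q)$ be the infimum of the *cost* $\int q\,dn$ over such designs. For $\kappa>0$, set
$$
\mathcal C_T(f;b,\kappa)=\inf_{\varepsilon>0}\big\{T\varepsilon+\kappa\,G_b(\Delta_f+\varepsilon)\big\}.
$$

Large masses on a fine net are feasible, so $G_b(q)$ is finite. Since $w_{n,b}^2$ is convex in $n$, it is the value of a convex program. We also have $\mathcal C_T(f;b,\kappa)\le(\kappa/\kappa')\,\mathcal C_T(f;b,\kappa')$ for $\kappa\ge\kappa'$.

## 3 Instance-Optimal Regret Bound

Algorithm 1 solves this design problem with estimated gaps, at increasing accuracy.

> **Algorithm 1 (Gap-priced design).** Set $\tau^2=\sigma^2+2B^2$, $\Lambda=10^4\tau^2/\sigma^2$ and $\hat\Delta_0\equiv0$. For $j=0,1,2,\dots$:
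>
> 1. *Prices.* Let $\varepsilon_j=2^{1-j}B$ and $q_j=\hat\Delta_j+\varepsilon_j$. Choose $z_j$ with $\hat\Delta_j(z_j)=0$. Let $Y_j$ be a smallest $\varepsilon_j/(100B)$-net. Let $\ell_j$ be the least odd integer that is at least $8\ln(2(j+1)^2|Y_j|/\delta)$.
> 2. *Design.* Choose a $(100B,q_j)$-feasible $n$ of cost at most $G_{100B}(q_j)+\varepsilon_j/\Lambda$. Obtain $n_j$ from $\Lambda n$ by adding mass in $(0,1]$ at $z_j$, so that $m_j=|n_j|$ is an integer. Set $K_j=\int q_j\,dn_j$ and $V_j=B^{-2}I+\tau^{-2}\Sigma_{n_j}$.
> 3. *Exploit.* Query $z_j$ for $\lceil \ell_jK_j/\varepsilon_j\rceil$ steps.
> 4. *Explore.* Do the following $\ell_j$ times. Draw $u_1,u_1',\dots,u_{m_j},u_{m_j}'$ independently from $n_j/m_j$, redrawing the list until the sum of $q_j$ over it is at most $8K_j$. Query the list, observe $y_i,y_i'$, and form
> $$\hat h=\frac1{2\tau^2}V_j^{-1}\sum_i(\phi_{u_i}-\phi_{u_i'})(y_i-y_i').$$
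> 5. *Update.* For $x\in Y_j$, let $\hat f(x)$ be the median of the $\ell_j$ values $\hat h(x)-\hat h(z_j)$. Extend $\hat f$ to $\mathcal X$ using a nearest net point. Set $\hat\Delta_{j+1}=\max\hat f-\hat f$.
>
> The certificate is $\overline R_T=2\sum_{t\le T}q_{j(t)}(x_t)$, where $j(t)$ is the phase containing step $t$.

**Theorem 1 (Upper bound at every function).** *Suppose Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$. Put*
$$
L_T=\ln\frac{N(1/(100T))\log_2(4T)}{\delta},\qquad \kappa_T=\Big(1+\frac{B^2}{\sigma^2}\Big)L_T\log_2(4T).
$$
*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$,*
$$
R_T(f)\le\overline R_T\le C\big(\mathcal C_T(f;800B,\kappa_T)+BL_T\big),
$$
*where $C$ is an absolute constant.*

An algorithm that always queries $x^*$ has zero regret on $f$. A lower bound must therefore either restrict the algorithm or allow a perturbation of $f$. We give one of each kind.

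**Theorem 2 (Lower bounds at every function).** *Suppose Assumptions 1 and 2 hold. Fix $T\ge1$, $b>0$ and any algorithm, which may depend on $f$ and $T$.*

*(a) If $\delta\le1/100$ and the algorithm's certificate is $\delta$-valid on $f+\mathcal F(b)$, then*
$$
\mathbb P_f\Big(\overline R_T\ge\tfrac1{17}\,\mathcal C_T\big(f;b,\ln(1/\delta)\big)\Big)\ge\tfrac12 .
$$

*(b) Let $J=\lceil\log_2(T+1)\rceil$. With no assumption on the algorithm, there is $g\in f+\mathcal F(b)$ with $\mathrm{KL}(\mathbb P_f\|\mathbb P_g)\le1/16$ and*
$$
\mathbb E_gR_T(g)+b\ \ge\ c\,\max\Big\{\mathcal C_T\big(f;\tfrac b2,1\big),\ J^{-2}\,\mathcal C_T\big(g;\tfrac b{2J},1\big)\Big\},
$$
*where $c>0$ is an absolute constant.*

Theorem 2 is proved in Appendix A.3. We note three consequences.

First, take any Hölder continuous kernel on $[0,1]^d$ and $\delta=1/T$, so that $L_T=O(\ln T)$. Consider any competitor whose certificate is $\delta$-valid on $\mathcal F(801B)$, and let $r$ be its median certificate on $f\in\mathcal F(B)$. Then Algorithm 1 has regret $O((r+1)\ln T)$ on $f$, with a constant that does not depend on $f$. Knowing the objective in advance therefore saves at most one logarithm.

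Second, part (b) limits what can be gained by giving up certificates. If an algorithm substantially beats the complexity at $f$, it fails to do so at some function that its own data cannot reliably separate from $f$.

Third, consider a finite linear bandit with an intercept and a unique maximizer. Let $c^*$ be the value of the allocation program in [12]. Any allocation feasible there, multiplied by $\sigma^2$ and given enough extra mass at $x^*$, is feasible in Definition 1 for all $b$ and $\varepsilon$. Letting $\varepsilon\to0$ gives $\mathcal C_T\le\kappa\sigma^2c^*$. Theorem 1 thus attains the asymptotic instance constant, up to logarithms, at every horizon.

### 3.1 Intuitive Explanation of the Analysis

To certify that its regret per step is about $\varepsilon$, a learner must know each gap $\Delta_f(x)$ to within about $\Delta_f(x)+\varepsilon$. Definition 1 describes the cheapest way to acquire that knowledge. There are two kinds of solution.

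- **Case I: near-optimal points must be examined directly.** A Matérn RKHS contains localized bumps, which distant queries cannot detect. The best design samples every part of each near-optimal set, as in the localization of [8].
- **Case II: suboptimal points are more informative.** Take four actions with features $(\pm T^{-1/2},0)$ and $(\pm\frac12,\frac12)$, and let $f$ be minus the second coordinate. Comparing the two optimal actions by querying them gives a certificate of order $\sqrt T$. Placing mass $m$ on all four gives $O(m+\sqrt{T/m})$, which is $O(T^{1/3})$ for the best $m$. This is the effect identified in [12], and the information gain of the near-optimal set does not see it.

The main obstacle is that the learner does not know the prices. The optimal design may use many queries with tiny gaps. A learner with current accuracy $\varepsilon'$ cannot identify those points, and must budget $\varepsilon'$ for each query. Copying the optimal design could then be far too expensive.

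The resolution is that cheap queries carry little information. Feasibility bounds the posterior width at a point by roughly its price. Hence queries of price $O(\varepsilon')$ and total cost $K$ contribute only $O(\varepsilon'K/\sigma^2)$ to the effective dimension. Each of these dimensions can be learned again, to the coarser accuracy, at cost $O(\sigma^2/\varepsilon')$. The total is again $O(K)$. The observation of [8], that low-regret queries have small information gain, is thus applied here to the competitor's design.

### 3.2 Proof of Theorem 1

Write $\Delta=\Delta_f$. The first lemma says that the estimated prices are accurate.

**Lemma 3 (Accuracy of the prices).** *There is an event $\mathcal A$ of probability at least $1-\delta$ on which, for all $j$,*
$$
\tfrac12(\Delta+\varepsilon_j)\le q_j\le\tfrac32(\Delta+\varepsilon_j).
$$

The proof is in Appendix A.1. The next lemma formalizes the argument of Section 3.1: a coarser problem is never much more expensive, although all its prices are higher.

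**Lemma 4 (Coarsening).** *For all $b>0$ and $0<\varepsilon\le\varepsilon'$,*
$$
G_{b/4}(\Delta+\varepsilon')\le128\,G_b(\Delta+\varepsilon).
$$

The proof is in Appendix A.2.

We work on $\mathcal A$. Since $\Delta\le2q_j$, we have $R_T(f)\le\overline R_T$.

Consider the sum of $q_j(x_t)$ over the steps $t\le T$ of phase $j$. As $m_j\ge1$, we have $K_j\ge\varepsilon_j$, so exploitation contributes at most $\min\{2\ell_jK_j,T\varepsilon_j\}$. Exploration contributes at most $8\ell_jK_j$, and it begins by step $T$ only if $\ell_jK_j\le T\varepsilon_j$. Therefore
$$
\overline R_T\le20\sum_{j\ge0}\min\{\ell_jK_j,\ T\varepsilon_j\}. \tag{3}
$$

If $n$ is $(200B,\Delta+\varepsilon_j)$-feasible, then $4n$ is $(100B,q_j)$-feasible by (2) and Lemma 3, and the cost grows by a factor of at most $6$. For any $\varepsilon\le\varepsilon_j$, Lemma 4 then gives
$$
K_j\le\Lambda G_{100B}(q_j)+2\varepsilon_j\le768\,\Lambda\,G_{800B}(\Delta+\varepsilon)+2\varepsilon_j. \tag{4}
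$$

Fix $\varepsilon>0$ and put $\bar\varepsilon=\max\{\varepsilon,B/T\}$. The terms of the sum in (3) with $\varepsilon_j<\bar\varepsilon$ add up to at most $2T\bar\varepsilon\le2T\varepsilon+2B$. The remaining indices satisfy $j+1\le\log_2(4T)$ and $\ell_j\le CL_T$. Using (4) and $\sum_j\varepsilon_j=4B$, we obtain
$$
\overline R_T\le C\big(T\varepsilon+\kappa_TG_{800B}(\Delta+\varepsilon)+BL_T\big).
$$
Taking the infimum over $\varepsilon$ completes the proof. ∎

## 4 Matérn Kernels and GP-UCB

In this section $\mathcal X=[0,1]^d$, and $k$ is a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. Let $M_f(\eta)$ be the least number of axis-parallel cubes of side $\eta^{1/\nu}$ that cover $\mathcal X_\eta=\{x:\Delta_f(x)\le\eta\}$. Define
$$
Z_T(f)=\sup_{0<\eta\le1}\min\{T\eta,\ M_f(\eta)/\eta\}\ \in[\sqrt T,T].
$$

**Theorem 5 (Instance complexity for Matérn kernels).** *For $B,b>0$ there are $c,C>0$, depending only on $B,b,\sigma,d$ and the kernel, such that for all $f\in\mathcal F(B)$ and $T\ge1$,*
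$$
c\,Z_T(f)\le\mathcal C_T(f;b,1)+\sqrt T\le C\,Z_T(f)\ln(2T).
$$

For example, if $\Delta_f(x)\asymp\|x-x^*\|^\alpha$, then
$$
M_f(\eta)\asymp\eta^{-D},\qquad Z_T(f)\asymp T^{\frac{D+1}{D+2}},\qquad D=d\Big(\frac1\nu-\frac1\alpha\Big)_+ .
$$
The largest possible exponent, $D=d/\nu$, gives the minimax rate.

We now turn to GP-UCB. Let $\mu_t$ and $\sigma_t$ be the usual posterior mean and standard deviation for the prior $\mathcal{GP}(0,k)$ and noise variance $\sigma^2$. For a sequence $\mathbf X$ with Gram matrix $\mathbf K$, its information gain is $I(\mathbf X)=\frac12\ln\det(\mathbf I+\sigma^{-2}\mathbf K)$. The maximum over sequences of length $T$ is $\gamma_T$. Put $\mathbf X_t=(x_1,\dots,x_t)$ and
$$
\zeta_t=B+\sqrt{2I(\mathbf X_{t-1})+2\ln(1/\delta)}.
$$
If $\|f\|_k\le B$, the self-normalized bound [1, 24] states that, with probability at least $1-\delta$,
$$
|f(x)-\mu_{t-1}(x)|\le\zeta_t\sigma_{t-1}(x)\qquad\text{for all }t\text{ and }x. \tag{5}
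$$
GP-UCB queries a maximizer of $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$.

**Theorem 6 (Transition for GP-UCB).** *Let $\|f\|_k\le B$, and let $\beta_t^{1/2}=a\zeta_t$ for any fixed $a>1$. On the event (5), the following hold.*

*(a) If $\nu>d/2$ and $M_f(\eta)=\tilde O(\eta^{-D})$ as $\eta\to0$, with $D\ge0$, then*
$$
R_T(f)=\tilde O\Big(T^{\frac12+\frac{D}{2+2D-d/\nu}}\Big).
$$
*In particular, $R_T(f)=\tilde O(\sqrt T)$ whenever $\mathcal C_T(f;B,1)=\tilde O(\sqrt T)$.*

*(b) If $\nu<d/2$ and $f$ is not constant, then $\liminf_{T\to\infty}R_T(f)/T>0$.*

Here $\tilde O$ hides polylogarithmic factors, and constants may depend on $f$ and all fixed parameters. For instance, take $\nu=5/2$ and a function with quadratic growth. GP-UCB has regret $\tilde O(\sqrt T)$ for $d\le4$ and linear regret for $d\ge6$. Algorithm 1 has regret $\tilde O(\sqrt T)$ in every dimension. Both theorems are proved in Appendix B.

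## 5 Discussions

We list the limitations of these results.

- **Norm bound.** The upper and lower bounds evaluate the complexity at different radii. The ratio is an absolute constant, except in the second term of Theorem 2(b), where it is logarithmic. Theorem 5 shows that a constant ratio does not affect the Matérn rate. We make no such claim for general kernels.
- **The offset.** Theorem 1 applies in particular to the usual RKHS ball. If $1\in\mathcal H_k$, as for Matérn kernels, the alternatives in the proof of Theorem 2 lie within RKHS distance $(1+\|1\|_k)b$ of $f$, so the lower bounds transfer too. Some such condition is needed. For $f(x)=\theta x$ on $\{-1,1\}$ with known offset and $|\theta|=T^{-1/4}$, a tailored algorithm certifies zero regret by playing the right action. By the usual two-point argument, any single algorithm pays order $T^{1/4}$ for one of the two signs.
- **Remaining factors.** We do not know the sharp logarithmic factor in Theorem 1. The factor $1+B^2/\sigma^2$ also excludes the noise-free limit.
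- **Computation.** On a finite domain, each phase solves a finite convex program. On a continuous domain, we assume access to an approximate solution.
- **Other versions of GP-UCB.** Theorem 6 does not cover $\nu=d/2$. Part (b) concerns the stated widths and a fixed regularizer. It does not apply to logarithmic widths or to the growing regularizer of [24].

## 6 Conclusion

For an arbitrary kernel, the regret that can be achieved and certified on a given function is governed by a design problem priced by that function's gaps. The learner loses little from not knowing the gaps, because queries with small regret account for few effective dimensions. For Matérn kernels this gives an explicit rate at every function, and shows that GP-UCB with self-normalized widths reaches the $\sqrt T$ regime above smoothness $d/2$ but not below it.

## A Proofs in Section 3

Throughout, $\Delta=\Delta_f$ and $\|v\|_A^2=\langle v,Av\rangle$.

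### A.1 Proof of Lemma 3

Write $f=c+h$ with $\|h\|_k\le B$. Condition on the history before phase $j$. Abbreviate $V=V_j$ and $\Sigma=\Sigma_{n_j}$. Fix $x\in Y_j$, and put $\psi=\phi_x-\phi_{z_j}$ and $v=V^{-1}\psi$.

**One repetition.** First ignore the redrawing. For every $h'\in\mathcal H_k$,
$$
\mathbb E\sum_i\langle h',\phi_{u_i}-\phi_{u_i'}\rangle^2=2\langle h',\Sigma h'\rangle .
$$
Hence $\mathbb E\hat h=\tau^{-2}V^{-1}\Sigma h=h-B^{-2}V^{-1}h$, and the squared bias of $\langle\psi,\hat h\rangle$ is at most $B^{-2}\|v\|_k^2$.

Given the queries, $\mathbb E(y_i-y_i')^2\le4B^2+2\sigma^2=2\tau^2$. The summands of $\hat h$ are independent, so the variance of $\langle\psi,\hat h\rangle$ is at most $\tau^{-2}\langle v,\Sigma v\rangle$. Adding the two terms,
$$
\mathbb E\langle\psi,\hat h-h\rangle^2\le\langle v,Vv\rangle=\|\psi\|_{V^{-1}}^2 .
$$

For the design $n$ of step 2, we have $V\succeq10^4\big((100B)^{-2}I+\sigma^{-2}\Sigma_n\big)$. Feasibility therefore gives $\|\psi\|_{V^{-1}}\le(q_j(x)+\varepsilon_j)/100$. By Markov's inequality,
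$$
|\langle\psi,\hat h-h\rangle|\le3(q_j(x)+\varepsilon_j)/100 \tag{6}
$$
fails with probability at most $1/9$.

The expected total price of a list is $2K_j$, so a list is accepted with probability at least $3/4$. With redrawing, (6) thus fails with probability at most $4/27<1/4$.

**The median.** By Hoeffding's inequality, the median violates the bound in (6) with probability at most $e^{-\ell_j/8}\le\delta/(2(j+1)^2|Y_j|)$. Let $\mathcal A$ be the event that no violation occurs for any $j$ and any $x\in Y_j$. A union bound gives $\mathbb P_f(\mathcal A)\ge1-\delta$.

**Induction.** The claim is equivalent to $|\hat\Delta_j-\Delta|\le\frac12(\Delta+\varepsilon_j)$. It holds for $j=0$ because $\Delta\le2B=\varepsilon_0$.

Suppose it holds for $j$, and put $F=f-f(z_j)$. On $\mathcal A$, at net points,
$$
|\hat f-F|\le(4.5\,\Delta+7.5\,\varepsilon_j)/100 .
$$
Moving to a nearest net point changes $f$ by at most $\varepsilon_j/100$. So $|\hat f-F|\le(\Delta+\varepsilon_j)/10$ on all of $\mathcal X$. Since $F=\max F-\Delta$, this implies $|\max\hat f-\max F|\le\varepsilon_j/10$. Consequently
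$$
|\hat\Delta_{j+1}-\Delta|\le(\Delta+2\varepsilon_j)/10\le\tfrac12(\Delta+\varepsilon_{j+1}). \qquad∎
$$

### A.2 Proof of Lemma 4

Let $q=\Delta+\varepsilon$ and $q'=\Delta+\varepsilon'$. Let $n$ be $(b,q)$-feasible, with cost $K$. Put $\psi_x=\phi_x-\phi_{x^*}$ and $U=\{x:\Delta(x)<\varepsilon'\}$. Define
$$
F=b^{-2}I+\sigma^{-2}\int_{U^c}\psi_x\otimes\psi_x\,dn,\qquad E=\sigma^{-2}\int_U\psi_x\otimes\psi_x\,dn,\qquad A=F+E .
$$

**The cheap queries have small effective dimension.** Since $\mathcal V_n(h)\le\int(h-h(x^*))^2dn$, feasibility gives
$$
\|\psi_x\|_{A^{-1}}\le w_{n,b}(x,x^*)\le2q(x). \tag{7}
$$
On $U$ we have $q\le2\varepsilon'$. Therefore
$$
\operatorname{tr}(A^{-1}E)\le4\sigma^{-2}\int_Uq^2\,dn\le8\varepsilon'\sigma^{-2}\int_Uq\,dn. \tag{8}
$$

**Replacing the cheap queries.** Let $v_x=\psi_x/(2q'(x))$. By (7), $\|v_x\|_{A^{-1}}\le1$. By compactness, there is a finite $Y\subset\mathcal X$ such that every $v_x$ is within norm $1/(2b)$ of some $v_y$ with $y\in Y$.

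For $\pi\in[0,\infty)^Y$, write $\Pi=\sum_y\pi_y\,v_y\otimes v_y$ and $|\pi|=\sum_y\pi_y$. Choose $\pi$ to maximize
$$
\ln\det(I+F^{-1/2}\Pi F^{-1/2})-2|\pi| .
$$
A maximizer exists because the first term grows only logarithmically. Put $W=F+\Pi$. The first-order conditions say that $\|v_y\|_{W^{-1}}^2\le2$ on $Y$, with equality whenever $\pi_y>0$. Since $W\succeq b^{-2}I$, it follows that
$$
\|v_x\|_{W^{-1}}\le\sqrt2+\tfrac12\le2\quad\text{for all }x,\qquad\quad 2|\pi|=\operatorname{tr}(W^{-1}\Pi). \tag{9}
$$

On positive trace-class operators, the map
$$
Z\mapsto\operatorname{tr}\big((F+Z)^{-1}Z\big)=\operatorname{tr}\big(I-(I+F^{-1/2}ZF^{-1/2})^{-1}\big)
$$
is nondecreasing. Comparing $Z=\Pi$ with $Z=\Pi+E$ gives
$$
2|\pi|\le\operatorname{tr}\big((A+\Pi)^{-1}(\Pi+E)\big)\le\operatorname{tr}(A^{-1}\Pi)+\operatorname{tr}(A^{-1}E)\le|\pi|+\operatorname{tr}(A^{-1}E).
$$
Hence $|\pi|\le\operatorname{tr}(A^{-1}E)$.

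**The new design.** Let $n'$ be the restriction of $n$ to $U^c$, plus mass $\sigma^2\pi_y/(4q'(y)^2)$ at each $y\in Y$. Then $W=b^{-2}I+\sigma^{-2}\int\psi_x\otimes\psi_x\,dn'$. On $U^c$ we have $q'\le2q$. Together with (8), this gives
$$
\int q'\,dn'\le2\int_{U^c}q\,dn+\frac{\sigma^2|\pi|}{4\varepsilon'}\le2K .
$$

Let $n''$ be $2n'$ plus mass $2|n'|$ at $x^*$. Since $x^*$ minimizes $q'$, we have $\int q'\,dn''\le8K$. The inequality $2(h(x)-c)^2+2(h(x^*)-c)^2\ge(h(x)-h(x^*))^2$ shows that
$$
\mathcal V_{n''}(h)\ge\int(h-h(x^*))^2\,dn'.
$$
By (9),
$$
w_{n'',b}(x,x')\le\|\psi_x\|_{W^{-1}}+\|\psi_{x'}\|_{W^{-1}}\le4\big(q'(x)+q'(x')\big).
$$
By (2), the design $16n''$ is $(b/4,q')$-feasible, and its cost is at most $128K$. ∎

### A.3 Proof of Theorem 2

We use two facts. For $g_\pm=f\pm(h-c)$, any $x,x'$ and any query sequence,
$$
R_T(g_+)+R_T(g_-)\ge T\big(h(x)-h(x')-\Delta(x)-\Delta(x')\big). \tag{10}
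$$
This follows by comparing the queries with $x$ under $g_+$ and with $x'$ under $g_-$, and adding.

Next, let $n$ be the expected counting measure of the executed queries under $\mathbb P_f$, and let $c$ attain $\mathcal V_n(h)$. The chain rule for relative entropy [13, Chapter 15] gives
$$
\mathrm{KL}(\mathbb P_f\|\mathbb P_{g_\pm})=\mathcal V_n(h)/(2\sigma^2). \tag{11}
$$
This also holds when the experiment is halted by a rule depending on its history.

**Part (a).** Put $\kappa=\ln(1/\delta)$. It suffices to show that $\mathbb P_f(\overline R_T\le r)\ge1/2$, for some $r>0$, implies $\mathcal C_T(f;b,\kappa)\le17r$.

Halt the experiment just before any query that would raise $\sum_t\Delta(x_t)$ above $r$. Let $n$ be the expected counting measure of the halted experiment. Then $|n|\le T$ and $\int\Delta\,dn\le r$. Let $\mathcal E$ be the event that no halt occurs and $\overline R_T\le r$. Validity at $f$ gives $\mathbb P_f(\mathcal E)\ge1/2-\delta\ge0.49$.

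Take any $h$ admissible in (1) for $w_{8n/\kappa,b}$. Then $g_\pm\in f+\mathcal F(b)$, and by (11) the divergences for the halted experiment are at most $\kappa/16$.

The events $\mathcal E_\pm=\mathcal E\cap\{R_T(g_\pm)>r\}$ are determined by the halted history, and validity gives $\mathbb P_{g_\pm}(\mathcal E_\pm)\le\delta$. The data-processing inequality $P(\mathcal E')\ln(1/Q(\mathcal E'))\le\mathrm{KL}(P\|Q)+\ln2$ yields
$$
\mathbb P_f(\mathcal E_\pm)\le\frac1{16}+\frac{\ln2}{\ln100}<0.22 .
$$
So some outcome in $\mathcal E$ has both $R_T(g_+)\le r$ and $R_T(g_-)\le r$. By (10),
$$
h(x)-h(x')\le\Delta(x)+\Delta(x')+2r/T\qquad\text{for all }x,x'.
$$
Thus $8n/\kappa$ is $(b,\Delta+r/T)$-feasible, with cost at most $16r/\kappa$. This gives $\mathcal C_T(f;b,\kappa)\le17r$.

**Part (b).** Now let $n$ be the expected counting measure of all $T$ queries. Put $r=\int\Delta\,dn=\mathbb E_fR_T(f)$ and $w=w_{8n,b}$. For $s\in[0,1]$, define
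$$
e(s)=\tfrac12\max_{x,x'}\{s\,w(x,x')-\Delta(x)-\Delta(x')\}\in[0,b],\qquad\Psi(s)=r+b+Te(s).
$$
The function $\Psi$ is nondecreasing, and $\Psi(1)/\Psi(1/2)\le T+1\le2^J$. With $\theta=1/(2J)$, there is therefore $s\in[1/2,1-\theta]$ such that $\Psi(s+\theta)\le2\Psi(s)$. Fix this $s$, and write $\Psi=\Psi(s)$ and $\varepsilon=2\Psi/T$. Then $e(s+\theta)\le\varepsilon$, that is,
$$
(s+\theta)\,w(x,x')\le\Delta(x)+\Delta(x')+2\varepsilon\qquad\text{for all }x,x'. \tag{12}
$$

*Choice of $g$.* If $r\ge Te(s)$, take $g=f$. Otherwise take a pair attaining $e(s)$, and a function $h_0$ attaining the supremum (1) that defines $w$ at this pair. Apply (10) and (11) with $h=sh_0$. The divergences are at most $1/16$, and $R_T(g_+)+R_T(g_-)\ge2Te(s)$ always.

Hence some $g\in\{g_+,g_-\}$ has $\mathbb P_f(R_T(g)\ge Te(s))\ge1/2$. By Pinsker's inequality, the same event has $\mathbb P_g$-probability at least $1/4$. In both cases,
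$$
\mathbb E_gR_T(g)+b\ge\Psi/8. \tag{13}
$$

*Complexity of $f$.* By (2) and (12), the design $32n$ is $(b/2,\Delta+\varepsilon)$-feasible. Its cost is $32(r+T\varepsilon)\le96\Psi$. Hence $\mathcal C_T(f;b/2,1)\le98\Psi$.

*Complexity of $g$.* The function $u=g-f$ satisfies $|u(x)-u(x^*)|\le s\,w(x,x^*)$. By (12),
$$
\theta\,w(x,x^*)-2\varepsilon\le g(x^*)-g(x)\le2\Delta(x)+2\varepsilon .
$$
It follows that $\theta\,w(x,x^*)\le\Delta_g(x)+2\varepsilon$ and $\Delta_g\le2\Delta+4\varepsilon$. By the triangle inequality and (2), the design $32J^2n$ is $(\theta b,\Delta_g+2\varepsilon)$-feasible. Its cost is at most $32J^2(2r+6T\varepsilon)\le448J^2\Psi$. Hence $\mathcal C_T(g;\theta b,1)\le452J^2\Psi$.

Combining the two complexity bounds with (13) proves (b). ∎

## B Proofs in Section 4

The constants $c,C>0$ may change from line to line. We use Lemmas 7 and 8 from Appendix C.

### B.1 Proof of Theorem 5

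**Upper bound.** Let $\varepsilon=2Z_T(f)/T\in[2T^{-1/2},2]$. Consider the levels $\eta=2^i\varepsilon$, $i\ge0$, up to the first with $\eta\ge2B$. There are at most $C\ln(2T)$ levels. Each satisfies $M_f(\eta)/\eta\le Z_T(f)$: for $\eta\le1$ because $T\eta>Z_T(f)$, and for $\eta>1$ because $M_f(\eta)=1$.

At each level, cover $\mathcal X_\eta$ by at most $CM_f(\eta)$ cubes $Q$ of side $(c_0\eta)^{1/\nu}\le1$, each meeting $\mathcal X_\eta$. Here $c_0$ is a small constant. By Lemma 7(a), on $Q\cap\mathcal X$ every $h$ with $\|h\|_k\le b$ is uniformly within $Cbc_0\eta$ of a fixed function space of dimension at most $p$.

The Kiefer–Wolfowitz theorem [9] states that, for a space of continuous functions of dimension at most $p+1$ on a compact set, some probability measure $\pi$ satisfies $\sup|u|\le\sqrt{p+1}\,\|u\|_{L^2(\pi)}$ for all $u$ in the space. Apply it on $Q\cap\mathcal X_\eta$ to the space above together with the constants. For small $c_0$, we obtain $\pi_Q$ such that
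$$
\sup_{Q\cap\mathcal X_\eta}|h-c'|\le\sqrt{p+1}\,\|h-c'\|_{L^2(\pi_Q)}+\eta/4\qquad(\|h\|_k\le b,\ c'\in\mathbb R).
$$

Let $n$ be the sum of $16(p+1)\sigma^2\eta^{-2}\pi_Q$ over all levels and cubes. If $h$ is admissible in (1) and $c'$ attains $\mathcal V_n(h)$, then $|h-c'|\le\eta/2$ on $\mathcal X_\eta$ at every level. For a given $x$, the smallest level with $x\in\mathcal X_\eta$ has $\eta/2\le\Delta(x)+\varepsilon$. Thus $n$ is $(b,\Delta+\varepsilon)$-feasible. Its cost is at most
$$
C\sum_\eta M_f(\eta)/\eta\le CZ_T(f)\ln(2T).
$$
Since $T\varepsilon=2Z_T(f)$ and $\sqrt T\le Z_T(f)$, the upper bound follows.

**Lower bound.** Fix $\eta\le1$. Splitting the infimum in Definition 1 at $\varepsilon=\eta$ and using Lemma 4,
$$
\mathcal C_T(f;b,1)\ge\min\{T\eta,\ G_{b/4}(\Delta+\eta)/128\}. \tag{14}
$$

Let $\rho=(C_0\eta)^{1/\nu}$ for a large constant $C_0$. Take a maximal $\rho$-separated subset of $\mathcal X_\eta$ in the sup norm that contains $x^*$. Its size $m$ is at least $cM_f(\eta)$. If $\rho>1$ or $m=1$, then $M_f(\eta)\le C$, so $\min\{T\eta,M_f(\eta)/\eta\}\le C\sqrt T$.

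Otherwise, consider the disjoint open cubes $Q_i$ of side $\rho$ centered at these points, and their bumps $\chi_i$ from Lemma 7(b). For large $C_0$, the function $h=4\eta\chi_i$ has norm at most $b/8$. If the center $x$ of $Q_i$ is not $x^*$, then
$$
h(x)-h(x^*)=4\eta>\Delta(x)+2\eta .
$$
So $h$ is not admissible in (1) for any $(b/4,\Delta+\eta)$-feasible design $n$. This forces $16\eta^2n(Q_i)\ge\mathcal V_n(h)\ge3\sigma^2/4$. The cost of $n$ is then at least $c(m-1)/\eta\ge cM_f(\eta)/\eta$. Insert this in (14) and take the supremum over $\eta$. ∎

### B.2 Proof of Theorem 6

Write $s_t=\sigma_{t-1}(x_t)\le1$. The identity $2I(\mathbf X_T)=\sum_{t\le T}\ln(1+s_t^2/\sigma^2)$ from [18] shows that $I(\mathbf X_T)\asymp\sum_{t\le T}s_t^2$.

**Part (a).** Let $\beta=1+\beta_{T+1}$. For some constant $C_1$,
$$
\beta\le C_1\Big(1+\sum_{t\le T}s_t^2\Big),\qquad\sum_{t\le T}s_t^2\le C\beta. \tag{15}
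$$
By (5) and the selection rule, $\Delta(x_t)\le2\sqrt\beta\,s_t$. Cauchy–Schwarz gives $R_T(f)\le C\beta\sqrt T$. It remains to bound $\beta$, which we do by localizing the information gain as in [8].

Fix a dyadic $u\le1$, and consider the steps with $s_t\in(u/2,u]$. Their queries lie in $\mathcal X_\eta$ with $\eta=2\sqrt\beta\,u$. This set is covered by $C\beta^{d/(2\nu)}M_f(\eta)$ cubes of side $(c_0u)^{1/\nu}$, where $c_0$ is a small constant.

Suppose one such cube receives $m$ of these queries, forming the subsequence $\mathbf X'$. Discarding data increases posterior variances. Splitting the features according to Lemma 7(a), we obtain
$$
m\ln\Big(1+\frac{u^2}{4\sigma^2}\Big)\le2I(\mathbf X')\le p\ln\Big(1+\frac T{\sigma^2}\Big)+\frac{Cc_0^2u^2m}{\sigma^2}.
$$
For small $c_0$, this gives $mu^2\le C\ln(2T)$. Hence these steps contribute at most $C\ln(2T)\,\beta^{d/(2\nu)}M_f(2\sqrt\beta\,u)$ to $\sum_ts_t^2$.

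Let $u_0=\sqrt{\beta/(2C_1T)}$. The steps with $s_t\le u_0$ contribute at most $\beta/(2C_1)$. The others belong to $O(\ln 2T)$ dyadic classes with $u\ge u_0$, for which $\eta\ge c\beta/\sqrt T$. By (15),
$$
\beta=\tilde O\Big(\beta^{d/(2\nu)}\max\{1,(\sqrt T/\beta)^D\}\Big).
$$
Since $d<2\nu$, either value of the maximum yields $\beta=\tilde O(T^{D/(2+2D-d/\nu)})$. This proves the regret bound.

Finally, suppose $\mathcal C_T(f;B,1)=\tilde O(\sqrt T)$. Then $Z_T(f)=\tilde O(\sqrt T)$ by Theorem 5. For $\eta\le1$, take $T=\lceil M_f(\eta)/\eta^2\rceil$, which is at most polynomial in $1/\eta$. Then $Z_T(f)\ge M_f(\eta)/\eta\ge\sqrt{TM_f(\eta)/2}$. Hence $M_f(\eta)=\tilde O(1)$, and the bound applies with $D=0$.

**Part (b).** Let $\bar s_t=\max_x\sigma_{t-1}(x)$. Compare the upper confidence bound at $x_t$ with that at a point attaining $\bar s_t$. By (5) and $|f|\le B$,
$$
(a+1)s_t\ge(a-1)\bar s_t-2B/\zeta_t. \tag{16}
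$$
Lemma 8(b) with $Q=\mathcal X$ gives
$$
\zeta_t\bar s_t\ge c\,(1+I(\mathbf X_{t-1}))^{1/2-\nu/d}.
$$
The right side tends to infinity, because $\nu<d/2$ and $2I(\mathbf X_t)\ge\ln(1+t/\sigma^2)$. By (16), there is $t_0$ such that $s_t\ge c\bar s_t$ for all $t\ge t_0$.

Since $f$ is continuous and not constant, there is a cube $Q\subset\mathcal X$ on which $\Delta\ge\Delta_0>0$. Let $m$ be the number of queries in $Q$ up to step $T$. The two parts of Lemma 8 give
$$
s_t^2\ge c(1+m)^{-2\nu/(2\nu+d)}\qquad(t_0\le t\le T).
$$
Summing over $t$,
$$
c\,(T-t_0)(1+m)^{-2\nu/(2\nu+d)}\le C\gamma_T\le CT^{d/(2\nu+d)} .
$$
Thus $1+m\ge cT$ for $T\ge2t_0$. Since $R_T(f)\ge\Delta_0m$, the claim follows. ∎

## C Auxiliary Lemmas

The Matérn spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2}$. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$ with an equivalent norm, and restriction to $\mathcal X$ does not increase the norm. The next lemma collects two standard consequences.

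**Lemma 7 (Local structure).** *There are constants $p$ and $C$ such that the following hold for $0<\rho\le1$.*

*(a)* For every cube $Q$ of side $\rho$, some subspace of $\mathcal H_k$ of dimension at most $p$ is within distance $C\rho^\nu$ of every $\phi_x$ with $x\in Q\cap\mathcal X$.

*(b)* For disjoint open cubes $Q_i$ of side $\rho$, there are functions $0\le\chi_i\le1$, supported in $Q_i$ and equal to $1$ at its center, such that $\|\sum_ia_i\chi_i\|_k^2\le C\rho^{-2\nu}\sum_ia_i^2$ for all real $a_i$.

*Proof.* (a) Identify $\phi_x$ with $\omega\mapsto e^{i\omega\cdot x}$ in $L^2(\hat k)$, viewed as a real Hilbert space. Let $l=\lfloor\nu\rfloor+1$. Discard the frequencies $|\omega|>1/\rho$. On the others, replace $e^{i\omega\cdot x}$ by its Taylor polynomial in $x$ of degree $l-1$ at the center of $Q$. These approximants span a space of bounded dimension, and the squared error is at most
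$$
\int_{|\omega|>1/\rho}\hat k+C\rho^{2l}\int_{|\omega|\le1/\rho}|\omega|^{2l}\hat k\le C\rho^{2\nu}.
$$
Projecting the approximants onto the closed span of the features does not increase the error.

(b) Rescale a fixed smooth bump. For integers $l\ge0$, disjointness gives $\|\sum_ia_i\chi_i\|_{H^l}^2\le C_l\rho^{d-2l}\sum_ia_i^2$. Interpolate between $l=0$ and $l=\lceil\nu+d/2\rceil$. ∎

Part (a) of the next lemma is due to Janz et al., as reported in [15]. We include a short proof.

**Lemma 8 (Information gain and remaining uncertainty).**

*(a)* $\gamma_T\le CT^{d/(2\nu+d)}$.

*(b)* For every cube $Q\subset\mathcal X$ there is $c_Q>0$ such that $\max_x\sigma_t(x)\ge c_Q(1+I_Q)^{-\nu/d}$. Here $I_Q$ is the information gain of the subsequence of $\mathbf X_t$ lying in $Q$.

*Proof.* (a) Cut $\mathcal X$ into $l^d$ equal cubes. By Lemma 7(a), the ordered eigenvalues of any Gram matrix of $T$ points satisfy $\sum_{i>pl^d}\lambda_i\le CTl^{-2\nu}$ for every $l$. Together with $\lambda_1\le T$, this gives $\lambda_i\le CTi^{-1-2\nu/d}$. Therefore
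$$
2\gamma_T\le\int_0^\infty\ln(1+CTz^{-1-2\nu/d})\,dz\le CT^{d/(2\nu+d)} .
$$

(b) Cut $Q$ into $l^d$ equal cubes of side $\rho$, with $l=\lceil(1+2I_Q)^{1/d}\rceil$. Put $h_i=c\rho^\nu\chi_i$, where $c$ is small enough that $\|\sum_ia_ih_i\|_k^2\le\sum_ia_i^2$. Then $k(x,x')-\sum_ih_i(x)h_i(x')$ is a positive semidefinite kernel. The $h_i$ have disjoint supports inside $Q$, so
$$
2I_Q\ge\sum_i\ln\Big(1+\sigma^{-2}\sum_{j\le t}h_i(x_j)^2\Big).
$$
Some summand is at most $1$. For that index, $\|h_i\|_k^2+\sigma^{-2}\sum_{j\le t}h_i(x_j)^2\le e$. The variational formula
$$
\sigma_t(x)=\sup\Big\{h(x):\|h\|_k^2+\sigma^{-2}\sum_{j\le t}h(x_j)^2\le1\Big\}
$$
then shows that $\sigma_t\ge c\rho^\nu/\sqrt e$ at the center of that cube. ∎
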